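\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title[The price of adaptive design]{The price of adaptive design for spatially dependent rates and confidence bands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Gaussian regression over a known, bounded H\"older ball of smoothness $s$ in dimension $d$, when each design point may depend on earlier observations. For a design fixed in advance, the best accuracy at a point is a modulus of continuity which measures the local amount of data. We find the exact order of the factor by which this accuracy must be inflated, at an interior point, under the least favourable sampling rule. The factor is $\sqrt{\log\log n}$ if $s\le1$, and $\sqrt{\log n}$ if $s>1$ and $d=1$. In all other cases it is a power of the sample size:
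\[
n^{\gamma},\qquad \frac1\gamma=2+\frac{4s}{d-1}+\frac{2s}{s-1}.
\]
The lower bound holds for all estimators, including those that know the rule. The upper bound is attained by a confidence band which does not depend on the rule and is valid at all sample sizes simultaneously. Wherever the design turns out to be asymptotically locally uniform, this band attains the sharp constant of Korostelev and Donoho.
\end{abstract}

\maketitle

\section{Introduction \& main results}

\subsection{The model}

The data are pairs $(X_t,Y_t)$ with
\begin{equation}\label{eq:model}
Y_t=f(X_t)+\xi_t,\qquad t=1,2,\dots,
\end{equation}
where the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables. The points $X_t\in[0,1]^d$ come from a \emph{sampling rule} $\cS$: each $X_t$ is a measurable function of $(X_i,Y_i)_{i<t}$ and of an auxiliary random variable independent of the noise. Deterministic and i.i.d.\ designs are special cases. We write $\PP_{f,\cS}$ for the law of the data. An estimator is a measurable function of $(X_t,Y_t)_{t\le n}$.

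Let $s,L,Q>0$, and let $k$ be the largest integer strictly smaller than $s$. We put
\[
[g]_s=\max_{|\beta|=k}\,\sup_{x\ne y}\frac{|\partial^\beta g(x)-\partial^\beta g(y)|}{|x-y|^{s-k}},
\]
and assume that $f$ belongs to
\[
\Sigma=\{g\in C^k(\R^d):\ [g]_s\le L,\ \|g\|_\infty\le Q\}.
\]
The parameters $s,L,Q,\sigma$ are known. A point $x_0\in(0,1)^d$ is fixed throughout.

\subsection{Methodology}

For $d=1$ and an i.i.d.\ design with a positive H\"older density $\mu$, Ga\"iffas \cite{G05} identified the optimal spatially dependent rate in sup norm. It is $P(\log n/(n\mu(x)))^{s/(2s+1)}$, with $P$ as in \eqref{eq:P} below. He also proposed a confidence band whose length is computed from the positions of the design points alone. Such a length makes sense however these points were produced, and we ask whether it can still be trusted.

For a general configuration of points, the local amount of data is measured by the modulus
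\begin{equation}\label{eq:modulus}
\omega_n(x,u)=\sup\Big\{g(x):\ g\in\Sigma,\ \sum_{t\le n}g(X_t)^2\le\sigma^2u\Big\},\qquad u>0.
\end{equation}
Indeed, suppose that the design is deterministic and $\alpha<1/2$. By \cite{D94b}, the shortest fixed-length interval for $f(x)$ with coverage $1-\alpha$ over $\Sigma$ has a half-length between $\omega_n(x,z_{1-\alpha}^2)$ and $\omega_n(x,z_{1-\alpha/2}^2)$, where $z_p$ is the normal quantile. So the best accuracy at $x$ is of order $\omega_n(x,1)$, for \emph{every} design fixed in advance.

Under a sampling rule the modulus is random, but it is observed. We look for the pairs $(A,u)$ such that the accuracy
\[
A\,\omega_n(x,u)
\]
can be guaranteed under all rules. The factor $A$ stretches the interval. The factor $u$ discounts the data, since it has the same effect as multiplying the noise variance by $u$.

\subsection{Upper and lower bounds}

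For $n\ge16$ and $A\ge1$, let
\begin{equation}\label{eq:Gamma}
\Gamma_n(A)=
\begin{cases}
\log\log n&\text{if }s\le1,\\
\log n&\text{if }s>1,\ d=1,\\
\big(nA^{-2s/(s-1)}\big)^{(d-1)/(2s+d-1)}&\text{if }s>1,\ d\ge2.
\end{cases}
\end{equation}
Up to constants, the attainable pairs are those with $A^2u\ge\Gamma_n(A)$.

\begin{theorem}[Upper bound]\label{th:upper}
Let $\alpha\in(0,1)$. The estimator $\widehat f_n$ and the half-length $W_n$ of section~\ref{sec:estimator} do not depend on the sampling rule. For every rule $\cS$ and every $f\in\Sigma$,
\begin{equation}\label{eq:coverage}
\PP_{f,\cS}\big\{|\widehat f_n(x)-f(x)|\le W_n(x)\text{ for all }n\text{ and all }x\in[0,1]^d\big\}\ge1-\alpha.
\end{equation}
Moreover, there is $C_*=C_*(s,d,L,Q,\sigma)$ such that the following holds for every data set of size $n\ge16$, all $A\ge C_*$ and all $u\ge1$.
\begin{enumerate}
\item[(a)] If $A^2u\ge C_*\big(\Gamma_n(A)+\log(1/\alpha)\big)$, then $W_n(x_0)\le A\,\omega_n(x_0,u)$.
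\item[(b)] If $A^2u\ge C_*\big(\Gamma_n(A)+\log(n/\alpha)\big)$, then $W_n(x)\le A\,\omega_n(x,u)$ for all $x\in[0,1]^d$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound]\label{th:lower}
There is $c_*=c_*(s,d,L,Q,\sigma,x_0)>0$ with the following property. If $n\ge16$, $A,u\ge1$ and $A^2u\le c_*\Gamma_n(A)$, then
\begin{equation}\label{eq:lower1}
\inf_T\,\sup_{\cS}\,\sup_{f\in\Sigma}\PP_{f,\cS}\big\{|T-f(x_0)|>A\,\omega_n(x_0,u)\big\}\ge\frac15,
\end{equation}
where $T$ ranges over all estimators. If in addition $A^2u\le c_*\sqrt n$, there is a single non-randomised rule $\cS$, depending on $n,A,u$, such that
\begin{equation}\label{eq:lower2}
\inf_T\,\sup_{f\in\Sigma}\PP_{f,\cS}\big\{|T-f(x_0)|>A\,\omega_n(x_0,u)\big\}\ge\frac15.
\end{equation}
\end{theorem}

Taking $u=1$ gives the price of adaptive design.

\begin{corollary}\label{cor}
Fix $\alpha\in(0,1/5)$. Let $A_n$ be the infimum of the numbers $A\ge1$ such that, for every rule $\cS$, some estimator $T$ satisfies
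\[
\inf_{f\in\Sigma}\PP_{f,\cS}\{|T-f(x_0)|\le A\,\omega_n(x_0,1)\}\ge1-\alpha.
\]
Then, with $\gamma=\big(2+\frac{4s}{d-1}+\frac{2s}{s-1}\big)^{-1}$ in the last case,
\[
A_n\asymp
\begin{cases}
\sqrt{\log\log n}&\text{if }s\le1,\\
\sqrt{\log n}&\text{if }s>1,\ d=1,\\
n^\gamma&\text{if }s>1,\ d\ge2.
\end{cases}
\]
The same is true if one estimator has to serve for all rules.
\end{corollary}

In the last case, this follows from the two theorems because $\Gamma_n$ is decreasing, $\Gamma_n(n^\gamma)=n^{2\gamma}$, and $\gamma<1/4$.

At the other end of the trade-off, let $A\ge C_*$ be fixed, with $s>1$ and $d\ge2$. Then a procedure valid under all rules must discount the data by a factor of order
\begin{equation}\label{eq:discount}
u\asymp n^{(d-1)/(2s+d-1)},
\end{equation}
and this is enough. For example, when $s=d=2$ one can either stretch the interval by $n^{1/14}$ or discount the data by $n^{1/5}$.

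\subsection{The sharp constant}

The band pays nothing where the design is regular. Let
\begin{equation}\label{eq:P}
P=E_{s,d}\,L^{d/(2s+d)}\Big(\frac{2d\sigma^2}{2s+d}\Big)^{s/(2s+d)},
\end{equation}
where $E_{s,d}=\sup\{\varphi(0):[\varphi]_s\le1,\ \|\varphi\|_{L^2(\R^d)}\le1\}$ is the optimal recovery constant. Put $\eta_n=(\log n/n)^{1/(2s+d)}$.

\begin{proposition}\label{prop}
Fix $\alpha\in(0,1)$. Consider any data sequence and any points $x_n\in[0,1]^d$. Suppose that the measures
\[
\nu_n=\frac1{n\eta_n^d}\sum_{t\le n}\delta_{(X_t-x_n)/\eta_n}
\]
converge vaguely to $\mu$ times the Lebesgue measure on $\R^d$, for some number $\mu>0$. Then
\[
\limsup_n\Big(\frac{n\mu}{\log n}\Big)^{s/(2s+d)}W_n(x_n)\le P.
\]
\end{proposition}

\subsection{Outline}

Section~\ref{sec:discussion} comments on the results and on earlier work. The band is defined in section~\ref{sec:estimator}. Section~\ref{sec:upper} proves the upper bounds, and section~\ref{sec:lower} the lower bound. The standard tools that we use are stated in the appendix.

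\section{Discussion}\label{sec:discussion}

\subsection{Motivation}

The guiding principle of \cite{G05} is that accuracy should follow the local amount of data. In practice, data are often inhomogeneous because an algorithm has concentrated them near a maximum or near a level set. Our results say how far the principle survives in this situation. For $s\le1$ or $d=1$, theorem~\ref{th:upper}(b) gives a half-length of order at most $\omega_n(x,\log n)$ under every rule, as for fixed designs. For smoother functions of several variables the principle fails: the positions of the points can overstate the available information by a power of $n$.

\subsection{Literature}

The exact constant in sup norm is due to Korostelev \cite{K93} and Donoho \cite{D94a}. Random designs were treated by Bertin \cite{B04} and Ga\"iffas \cite{G05}, and vanishing design densities in \cite{G09}. The role of the modulus \eqref{eq:modulus} for fixed designs is developed in \cite{D94b,AK18}. For designs that depend on the past, the closest nonparametric work is that of Delattre and Ga\"iffas \cite{DG11}, who bound the error of local averages by a random rate.

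Much more is known for linear models. Logarithmic effects of adaptive design go back to Lai and Robbins \cite{LR79} and Lai and Wei \cite{LW82}. Self-normalised bounds \cite{APS11} inflate the fixed-design interval by the square root of a log-determinant. Khamaru et al.\ \cite{KDLMW} proved a corresponding minimax lower bound, and Lattimore \cite{L23} showed that such bounds cannot be improved in general in continuous time. For balls of a reproducing kernel Hilbert space, the log-determinant is the information gain \cite{CG17}. Whether it is necessary was asked in \cite{VSJ21}; see \cite{L23} and Hu and Simchi-Levi \cite{HS26}. We make no claim about these classes.

For a H\"older ball, the issue is how many nuisance parameters the geometry of $\R^d$ allows a rule to couple with $f(x_0)$. To our knowledge, neither the polynomial loss nor its exact order was known.

\subsection{About theorem~\ref{th:upper}}

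A confidence set based on one net of the whole class, in the manner of \cite{RV13}, leads to $u\asymp n^{d/(2s+d)}$. The true order \eqref{eq:discount} is the same expression in dimension $d-1$. To see why, consider the difference of two functions that are both compatible with the data. Away from its zeros, it only needs to be described up to a small \emph{relative} error, which is cheap. At the relevant scale it is almost a polynomial, so its zeros occupy no more room than a hypersurface. When $s\le1$ this polynomial is a constant, and there are no zeros.

The term $\log n$ in (b) is the usual cost of uniformity in $x$. It is already needed for a fixed design made of $n^\eps$ separated points with equal numbers of replicates, for small $\eps$, since one then estimates $n^\eps$ independent normal means.

\subsection{About theorem~\ref{th:lower}}

For $s>1$, the rule in \eqref{eq:lower2} is a natural one. It searches for the level set $\{f=0\}$ along parallel segments, by a Bayesian version of the Robbins--Monro procedure \cite{RM51}. The spread of the points along the segments appears to determine the slope of $f$ across the level set, and yet a constant slope cannot be told from $f=0$. The device of letting a covariate cancel the current estimate of a nuisance parameter comes from the linear theory \cite{LR79,KDLMW,L23}. For $s\le1$, the loss is the iterated logarithm of optional stopping, as in Farrell \cite{F64}.

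The extra condition $A^2u\le c_*\sqrt n$ is automatic if $s\le1$ or $d\le2s+1$. We do not know whether \eqref{eq:lower2} holds without it in the other cases.

\subsection{About proposition~\ref{prop}}

Suppose that the design is i.i.d.\ with a positive continuous density $\mu(\cdot)$. By the Bernstein inequality and the Borel--Cantelli lemma, almost surely the hypothesis holds for all sequences $x_n\to x\in(0,1)^d$, with the number $\mu(x)$. Hence
\[
W_n(x)\le(P+o(1))\Big(\frac{\log n}{n\mu(x)}\Big)^{s/(2s+d)}
\]
uniformly on compact subsets of $(0,1)^d$. For $d=1$ this is the rate, with its constant, that is shown to be optimal in \cite[theorem~2]{G05}. So validity under all rules and at all sample sizes costs nothing to first order for these designs.

\subsection{About the assumptions}

Theorem~\ref{th:upper} only uses that the noise is conditionally $\sigma^2$-sub-Gaussian. The bound $Q$ limits the slope of $f$, which is the source of the term $2s/(s-1)$ in $1/\gamma$. We do not address adaptation to $s$ or $L$, nor efficient computation of the band.

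\section{Construction of an estimator}\label{sec:estimator}

\subsection{Main idea}

The optimal weights for a fixed design depend on the whole design, so they are not predictable. We use instead a countable family of test functions chosen in advance. Each of them gives a martingale, and is charged according to the length of its description. The band is the envelope of the functions which pass all the tests.

Confidence sets defined by multiscale tests of residuals appear in \cite{DKM09}, and the coding of piecewise polynomials by trees is standard in approximation theory \cite{CDDD01}.

From now on, $c$ and $C$ denote positive constants which depend only on $s,d,L,Q,\sigma$ and may change from line to line. Numbered constants keep their values.

\subsection{The test functions}

Let $R=2^{-j}$ with $j\ge0$ an integer. A \emph{window} of side $R$ is a half-open cube of side $R$ centred at a point of $(R/4)\mathbb Z^d\cap[0,1]^d$. There are at most $(5/R)^d$ of them. For $x\in[0,1]^d$, let $B_R(x)$ be the window of side $R$ whose centre is nearest to $x$, with ties broken in a fixed way. It contains the ball of radius $R/4$ around $x$. For a window $B$ of side $R=2^{-j}$, put
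\[
\cost(B)=2\log(j+2)+d\log(1/R)\,\mathbf 1\{B\ne B_R(x_0)\}.
\]

For a cube $I$ with centre $y_I$ and side $\lambda_I$, let $\mathcal P_I$ be the set of polynomials
\[
y\mapsto\lambda_I^s\sum_{|\beta|\le k}a_\beta\Big(\frac{y-y_I}{\lambda_I}\Big)^\beta,\qquad a_\beta\in\mathbb Z.
\]
Rounding the Taylor coefficients of $g\in\Sigma$ at $y_I$ gives $p_I(g)\in\mathcal P_I$ with
\begin{equation}\label{eq:round}
|g-p_I(g)|\le C_0\lambda_I^s\quad\text{on }I.
\end{equation}

A \emph{tree} $\cT$ with root $B$ is obtained from $B$ by splitting, finitely many times, a cube into its $2^d$ dyadic children. We write $|\cT|$ for its number of nodes. A \emph{test} consists of a window $B$, a tree $\cT$ with root $B$, and polynomials $p_I\in\mathcal P_I$ for $I\in\cT$, subject to
\begin{equation}\label{eq:consistent}
|p_{I'}-p_I|\le2C_0\lambda_I^s\quad\text{on }I',\text{ whenever }I'\text{ is a child of }I.
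\end{equation}
We use the same letter $w$ for the test and for the function $\sum_{I\text{ leaf}}p_I\mathbf 1_I$. Its cost is
\[
\cost(w)=\cost(B)+C_1|\cT|+C_1\log\big(2+R^{-s}\sup_B|p_B|\big),
\]
where $R$ is the side of $B$. If $w$ is a test, then $-w$ is a test with the same cost.

We choose $C_1$ so large that
\begin{equation}\label{eq:kraft}
\sum_we^{-\cost(w)}\le1.
\end{equation}
This is possible for three reasons. First, $\sum_Be^{-\cost(B)}\le C$. Second, $R^{-s}\sup_B|p_B|$ is a fixed norm of the integer vector $(a_\beta)$, so the sum over $p_B$ converges for large $C_1$. Third, there are at most $2^N$ trees with $N$ nodes, and \eqref{eq:consistent} leaves at most $C$ choices for each polynomial once its parent is given.

\subsection{The band}

Let $\cC_n$ be the set of all $g\in\Sigma$ such that, for every test $w$,
\begin{equation}\label{eq:test}
\sum_{t\le n}\Big(w(X_t)\big(Y_t-g(X_t)\big)-\frac12w(X_t)^2\Big)\le\sigma^2\big(\cost(w)+\log(1/\alpha)\big).
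\end{equation}
We define $\widehat f_n(x)$ and $W_n(x)$ as the midpoint and the half-length of
\[
\Big[\min_{g\in\cC_n}g(x),\ \max_{g\in\cC_n}g(x)\Big],
\]
and set both to zero if $\cC_n$ is empty. The class $\Sigma$ is compact for locally uniform convergence, and the countably many constraints \eqref{eq:test} are continuous in $g$ and Borel in the data. So the extrema are attained and measurable.

\section{Proof of theorem~\ref{th:upper} and proposition~\ref{prop}}\label{sec:upper}

\subsection{Preparatory results}

A \emph{half-difference} is a function $h=(g_1-g_2)/2$ with $g_1,g_2\in\cC_n$. It belongs to $\Sigma$. In bounding $W_n$ we may assume that $\cC_n$ is not empty, and then $W_n(x)=h(x)$ for some half-difference $h$. We write
\[
\|g\|_B^2=\sum_{t\le n,\ X_t\in B}g(X_t)^2,\qquad n_I=\#\{t\le n:X_t\in I\}.
\]

\begin{lemma}\label{lem:key}
Let $h$ be a half-difference, $B$ a window of side $R$, and $\cT$ a tree with root $B$. Then
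\begin{multline*}
\|h\|_B^2\le C_0^2\sum_{I\text{ leaf}}n_I\lambda_I^{2s}+2\sigma^2\Big(\cost(B)+C_1|\cT|\\
+C_1\log\big(2+C_0+R^{-s}\sup_B|h|\big)+\log(1/\alpha)\Big).
\end{multline*}
\end{lemma}

The next lemma produces the dimension $d-1$. It is in the spirit of Yomdin's theorem on the zeros of almost polynomial functions \cite{Y84}. We need a version that also counts near-zeros.

\begin{lemma}\label{lem:zeros}
Let $s>1$. There are $\eps_0\in(0,1]$ and $C$, depending only on $s$ and $d$, with the following property. Suppose that
\begin{equation}\label{eq:normalised}
[F]_s\le\eps_0,\qquad1\le\max_{|\beta|\le k}|\partial^\beta F(0)|\le2^s.
\end{equation}
Then, for $0<\delta\le1$, any family of disjoint cubes of side $\delta$ in $[-1,1]^d$, each of which meets $\{|F|\le\delta^s\}$, has at most $C\delta^{1-d}$ members.
\end{lemma}

Both lemmas are proved in section~\ref{sec:lemmas}. For $s\le1$ we put $\eps_0=1$.

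\subsection{Proofs of the main results}

\begin{proof}[Proof of theorem~\ref{th:upper}]
\emph{Step 1: coverage.} For each test $w$, the variables $w(X_t)$ are predictable. Hence
\[
\exp\Big(\sigma^{-2}\sum_{t\le n}\big(w(X_t)\xi_t-w(X_t)^2/2\big)\Big)
\]
is a martingale with mean one. By (F2), the probability that $g=f$ violates \eqref{eq:test} for some $n$ is at most $\alpha e^{-\cost(w)}$. Summing over $w$ and using \eqref{eq:kraft} gives \eqref{eq:coverage}.

\smallskip
\emph{Step 2: localisation.} Fix $x$, and a half-difference $h$ with $h(x)=W_n(x)$. Constant functions show that $\omega_n(x,u)\ge\min(Q,\sigma/\sqrt n)$, so we may assume
\begin{equation}\label{eq:notsmall}
h(x)\ge A\min(Q,\sigma/\sqrt n).
\end{equation}
Let $K=A/C_2$, where $C_2\ge1$ is fixed below. We take $C_*$ large enough that
\[
K>\max\big(1,\ Q',\ L/\eps_0,\ 2C_0+Ld^{s/2}\big),
\]
where $Q'$ is the bound on derivatives in (F1). Put
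\[
D(R)=\max_{|\beta|\le k}R^{|\beta|}|\partial^\beta h(x)|,
\]
and let $R$ be the largest number $2^{-j}$, $j\ge0$, with $D(R)\ge KR^s$. It exists since $h(x)>0$, and $R<1$ since $D(1)\le Q'<K$. By maximality,
\begin{equation}\label{eq:scale}
KR^s\le D(R)\le D(2R)<2^sKR^s.
\end{equation}
So $F(v)=h(x+Rv)/(KR^s)$ satisfies \eqref{eq:normalised}. Let $B=B_R(x)$, which is contained in $x+R[-1,1]^d$. Then $\sup_B|h|\le CKR^s$.

Fix a smooth function $\chi$ with $0\le\chi\le1$ and $\chi(0)=1$, supported in the ball of radius $1/4$. By \eqref{eq:normalised} and (F1), $[\chi F]_s$ is bounded in terms of $s$ and $d$. The function
\[
g(y)=A^{-1}\chi\big((y-x)/R\big)\,h(y)
\]
satisfies $[g]_s=[\chi F]_s/C_2$ and $|g|\le Q$. We fix $C_2$ so that $g\in\Sigma$. Since $g(x)=h(x)/A$ and $|g|\le|h|\mathbf 1_B/A$, the bound $W_n(x)\le A\omega_n(x,u)$ will follow from
\begin{equation}\label{eq:goal}
\|h\|_B^2\le\sigma^2A^2u.
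\end{equation}
By \eqref{eq:notsmall} and \eqref{eq:scale}, $R^s\ge c/\sqrt n$. Therefore
\begin{equation}\label{eq:costB}
\cost(B)\le C\log n,\qquad\text{and}\quad\cost(B)\le C\log\log n\ \text{ if }x=x_0.
\end{equation}

\smallskip
\emph{Step 3: choice of the tree.} Call a cube $I$ \emph{critical} if $\inf_I|h|<2C_0\lambda_I^s$. Given $\ell>0$, build $\cT$ from $B$ by splitting every critical cube of side larger than $\ell$. A leaf which is not critical satisfies $C_0^2n_I\lambda_I^{2s}\le\|h\|_I^2/4$, and the other leaves have side at most $\ell$. Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:aftertree}
\|h\|_B^2\le C\big(n\ell^{2s}+|\cT|+\cost(B)+\log(2+A)+\log(1/\alpha)\big).
\end{equation}
We show that $\ell$ can be chosen so that
\begin{equation}\label{eq:treebound}
n\ell^{2s}+|\cT|\le C(1+\Gamma_n(A)).
\end{equation}

If $B$ is not critical, take $\ell=n^{-1/(2s)}$; then $|\cT|=1$ and \eqref{eq:treebound} holds. This always happens when $s\le1$, because then $D(R)=h(x)$ and $\inf_B|h|\ge(K-Ld^{s/2})R^s$.

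Suppose now that $s>1$ and that $B$ is critical. After rescaling, a critical cube of side $\lambda=\delta R$ meets $\{|F|\le\delta^s\}$, since $K\ge2C_0$. Lemma~\ref{lem:zeros} gives
\[
|\cT|\le1+C\sum_{\lambda\text{ dyadic},\ \ell<\lambda\le R}(R/\lambda)^{d-1}.
\]
If $d=1$, the choice $\ell=n^{-1/(2s)}$ yields \eqref{eq:treebound}. If $d\ge2$, take $\ell=(R^{d-1}/n)^{1/(2s+d-1)}$, so that
\[
n\ell^{2s}=(R/\ell)^{d-1}=(nR^{2s})^{(d-1)/(2s+d-1)}.
\]
Since $B$ is critical and the gradient of $h$ is bounded, $h(x)\le CR$. The other terms in $D(R)$ are at most $Q'R$. Thus $KR^s\le CR$ by \eqref{eq:scale}, that is, $R\le CA^{-1/(s-1)}$. This proves \eqref{eq:treebound}.

\smallskip
\emph{Step 4: conclusion.} Insert \eqref{eq:costB} and \eqref{eq:treebound} into \eqref{eq:aftertree}. Since $A\ge C_*$ and $u\ge1$, the quantity $1+\log(2+A)$ is an arbitrarily small multiple of $A^2u$ when $C_*$ is large. So \eqref{eq:goal} holds under the condition of (b). It also holds under the condition of (a) when $s\le1$ or $d=1$, because then $\Gamma_n(A)\ge\log\log n$.

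In the remaining case, write $\Gamma_n(A)=\Gamma_n(1)A^{-p}$ with $p>0$. The condition of (a) gives, by a weighted geometric mean,
\[
A^2u\ge\max\big(A^2,C_*\Gamma_n(A)\big)\ge\big(C_*\Gamma_n(1)\big)^{2/(p+2)}=C_*^{2/(p+2)}n^{2\gamma}.
\]
For large $C_*$ this absorbs $\cost(B)$, and \eqref{eq:goal} follows again.
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop}]
Take half-differences $h_n$ with $h_n(x_n)=W_n(x_n)$, and put $G_n(v)=\eta_n^{-s}h_n(x_n+\eta_nv)$. Then $[G_n]_s\le L$. Let $S_n=\max_{|\beta|\le k}|\partial^\beta G_n(0)|$.

Fix $\rho\ge1$ and $\eps\in(0,1)$. We apply lemma~\ref{lem:key} to $B_R(x_n)$ with $4\rho\eta_n\le R<8\rho\eta_n$, and to the uniform tree whose leaves have a side in $(\eps\eta_n/2,\eps\eta_n]$. The size of this tree is bounded as $n\to\infty$, and
\[
\cost(B_R(x_n))\le\frac d{2s+d}\log n+O(\log\log n).
\]
Dividing by $n\eta_n^{2s+d}=\log n$, we get
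\begin{equation}\label{eq:sharp}
\int_{|v|\le\rho}G_n^2\,d\nu_n\le\frac{2d\sigma^2}{2s+d}+C\mu\rho^d\eps^{2s}+o(1)\log(2+S_n).
\end{equation}
The Gram matrix of the monomials of degree at most $k$, for $\nu_n$ restricted to the unit ball, has a positive definite limit. By (F1), the left side of \eqref{eq:sharp} is therefore at least $\mu(cS_n^2-C)$ for large $n$. Hence $S_n$ is bounded.

Along a subsequence, $G_n(0)$ tends to its upper limit and $G_n$ converges locally in $C^k$ to some $G$ with $[G]_s\le L$. We pass to the limit in \eqref{eq:sharp}, then let $\eps\to0$, and then $\rho\to\infty$. This gives
\[
\mu\int G^2\le\frac{2d\sigma^2}{2s+d}.
\]
By scaling, $G(0)\le E_{s,d}L^{d/(2s+d)}(\int G^2)^{s/(2s+d)}\le P\mu^{-s/(2s+d)}$.
\end{proof}

\subsection{Proof of lemmas~\ref{lem:key} and~\ref{lem:zeros}}\label{sec:lemmas}

\begin{proof}[Proof of lemma~\ref{lem:key}]
By \eqref{eq:round}, the polynomials $p_I(h)$, $I\in\cT$, satisfy \eqref{eq:consistent}, so they define a test $w$. Add inequality \eqref{eq:test} for $(g_2,w)$ to the same inequality for $(g_1,-w)$. The observations $Y_t$ cancel, and we obtain
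\[
\|h\|_B^2-\|h-w\|_B^2=\sum_{t\le n}(2wh-w^2)(X_t)\le2\sigma^2\big(\cost(w)+\log(1/\alpha)\big).
\]
It remains to bound $\|h-w\|_B$ and $\sup_B|p_B(h)|$ by means of \eqref{eq:round}.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:zeros}]
We may assume that $\delta$ is smaller than a constant, since there are at most $(2/\delta)^d$ cubes in any case. Let $V$ be the ball of radius $2\sqrt d$ around $0$. By (F1), the derivatives of $F$ of order at most $k$ are bounded by $C$ on $V$.

\smallskip
\emph{Step 1: lines carry few zeros.} Let $m_i=\max_{|\beta|=i}|\partial^\beta F(0)|$. For a large constant $H$, let $j\le k$ maximise $H^jm_j$. Then $m_j\ge H^{-k}$, and $m_i\le m_j/H$ for $i>j$. By (F1),
\begin{equation}\label{eq:dominant}
|\partial^\beta F(y)-\partial^\beta F(0)|\le C(H^{-1}+\eps_0H^k)\,m_j\qquad(y\in V,\ |\beta|=j).
\end{equation}
Choosing first $H$ and then $\eps_0$, we make the factor in front of $m_j$ as small as we wish. If $j=0$, then $|F|\ge c$ on $V$, and the family is empty for small $\delta$. So let $j\ge1$.

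A non-zero homogeneous polynomial vanishes at no vector of a generic orthonormal basis. By compactness, there is an orthonormal basis $e_1,\dots,e_d$ such that $|\partial_{e_l}^jF(0)|\ge cm_j$ for all $l$, with $c$ depending only on $k$ and $d$. By \eqref{eq:dominant}, $|\partial_{e_l}^jF|\ge cm_j/2$ on $V$. From now on we use coordinates in this basis. By Rolle's theorem, each line parallel to $e_l$ contains at most $k^2$ points of
\[
Z_l=\bigcup_{i<j}\{y\in V:\partial_l^iF(y)=0\}.
\]

\smallskip
\emph{Step 2: a near-zero creates zeros on many lines.} Let $\mathcal K$ be the compact set of polynomials $p$ of degree at most $j$ with $p(0)=0$ and $\max_\beta|\partial^\beta p(0)|=1$. Each $p\in\mathcal K$ has degree $i+1\ge1$ in some variable $v_l$. Then $i<j$, and $\partial_l^ip$ has degree exactly one in $v_l$. So there is a compact cylinder with non-empty interior and axis parallel to $e_l$, and a number $a>0$, such that $\partial_l^ip>a$ on one base and $\partial_l^ip<-a$ on the other. (For $d=1$ the cylinder is a segment.) This condition is open in $p$. Hence finitely many cylinders, and a single $a>0$, serve for all of $\mathcal K$.

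Now let $y$ be a point of one of the given cubes with $|F(y)|\le\delta^s$. Put
\[
S=\max_{1\le|\beta|\le j}\delta^{|\beta|}|\partial^\beta F(y)|\ge c\delta^j,\qquad G(v)=F(y+\delta v)/S.
\]
The Taylor terms of $G$ at $0$ of degrees $1$ to $j$ form a polynomial $p\in\mathcal K$. On a fixed ball containing all our cylinders, (F1) gives
\[
\|G-p\|_{C^k}\le C(\delta^s+\delta^{j+1})/S\le C\delta^{s-k},
\]
which is less than $a$ for small $\delta$. So $\partial_l^iG$ has opposite signs on the two bases of the cylinder attached to $p$. Scaling back, we obtain a cylinder contained in $V$, within distance $C\delta$ of $y$, whose base has $(d-1)$-dimensional measure at least $c\delta^{d-1}$. Every line parallel to its axis $e_l$ which meets this cylinder contains a point of $Z_l$ inside it.

\smallskip
\emph{Step 3: counting.} Choose one such cylinder for each cube of the family. The cubes are disjoint, so each point belongs to at most $C$ cylinders. By step~1, a line parallel to $e_l$ meets at most $Ck^2$ cylinders with axis $e_l$. Integrating over the lines that meet $V$, we find that there are at most $C\delta^{1-d}$ such cylinders. It remains to sum over $l$.
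\end{proof}

\section{Proof of theorem~\ref{th:lower}}\label{sec:lower}

For $s>1$, we first describe designs whose modulus at $x_0$ is small. We then show that a sampling rule can produce such a design without revealing $f(x_0)$. The case $s\le1$ is treated last.

\subsection{Preparatory results}

In this subsection $s>1$. Let $0<R\le1$ and $r=R^s$. We translate the coordinates $y=(y',y_d)$ so that $x_0=(0,r)$, and call $y_d$ the \emph{height}.

If $d\ge2$, divide $[0,R]^{d-1}\times\{0\}$ into $N=M^{d-1}$ cells of side $\ell=R/M$, with centres $z_1,\dots,z_N$. If $d=1$, let $N=1$, $z_1=0$ and $\ell=R$. The $j$th \emph{column} is the segment $z_j+\{0\}\times[-r,r]$. The \emph{spread} of numbers $a_1,\dots,a_m$ is
\[
\min_{a}\sum_t(a_t-a)^2=\frac1{2m}\sum_{t,t'}(a_t-a_{t'})^2.
\]
The spread of a column is the spread of the heights of the design points in it.

\begin{lemma}\label{lem:modulus}
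There are constants $M_0$ and $C_3$ with the following property. Suppose that $d=1$ or $M\ge M_0$, that at least $n/2$ design points lie on $\{0\}\times[-r,r]$, and that at least half of the columns have spread at least $v>0$. Then
\[
\omega_n(x_0,u)\le C_3\Big(rR^{s-1}+r\sqrt{\frac u{Nv}}+\sqrt{\frac un}\,\Big).
\]
\end{lemma}

\begin{proof}
Let $g$ be as in \eqref{eq:modulus}. By (F1), for $|y_d|\le r$,
\begin{equation}\label{eq:slope}
|\partial_dg(y',y_d)-\partial_dg(y',0)|\le Cr^{\min(s-1,1)}\le CR^{s-1}.
\end{equation}
The sum of $g(X_t)^2$ over the $j$th column is at least the spread of these values $g(X_t)$. By the mean value theorem, it is thus at least $(|\partial_dg(z_j)|-CR^{s-1})_+^2$ times the spread of the column. This sum exceeds $4\sigma^2u/N$ for at most $N/4$ columns. So, for at least $N/4$ indices $j$,
\[
|\partial_dg(z_j)|\le\Delta:=CR^{s-1}+2\sigma\sqrt{u/(Nv)}.
\]
We deduce that $|\partial_dg(0)|\le C\Delta$. This is immediate if $d=1$. If $d\ge2$ it follows from (F4), since $\partial_dg(\cdot,0)$ is within $CR^{s-1}$ of a polynomial of degree at most $k-1$ on $[0,R]^{d-1}$.

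Finally, some design point $y\in\{0\}\times[-r,r]$ has $|g(y)|\le\sigma\sqrt{2u/n}$. Integrating $\partial_dg$ from $y$ to $x_0$ and using \eqref{eq:slope} gives the claim.
\end{proof}

We now define the least favourable functions. Fix $b>0$ and a smooth function $\phi\in\frac12\Sigma$ with $\phi(y)=by_d$ on $[-1,1]^d$. Fix a smooth $\psi$ with $0\le\psi\le1$, equal to $1$ for $|y|\le1/4$ and to $0$ for $|y|\ge1/2$. For $\zeta=\pm1$ and $\theta\in[-\tau,\tau]^N$, put
\[
f_{\zeta,\theta}(y)=\zeta\phi(y)+\sum_{j=1}^N\theta_j\,\psi\Big(\frac{y-z_j}\ell\Big).
\]
The bumps do not overlap. So there is a constant $c_1\le\min(1,b/4,\sigma/2)$ such that $f_{\zeta,\theta}\in\Sigma$ whenever
\begin{equation}\label{eq:tau}
\tau\le c_1\ell^s.
\end{equation}
Under \eqref{eq:tau} we also have $\tau/b\le\min(\ell,r)/4$. Hence $\zeta f_{\zeta,\theta}(x_0)\ge br/2$, and
\begin{equation}\label{eq:column}
f_{\zeta,\theta}=\zeta by_d+\theta_j\quad\text{on the part }|y_d|\le\tau/b\text{ of the }j\text{th column}.
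\end{equation}

The next lemma describes the search for the zero of $f$ in one column.

\begin{lemma}\label{lem:RM}
Let $\tau\le\sigma/2$, and let $\vartheta$ have density $\tau^{-1}\cos^2(\pi\vartheta/(2\tau))$ on $[-\tau,\tau]$, independently of the noise. Put
\[
Z_t=\vartheta+\xi_t,\qquad\widehat\vartheta_t=\EE[\vartheta\mid Z_1,\dots,Z_t],\qquad\widehat\vartheta_0=0.
\]
There is an absolute constant $C_4>1$ such that:
\begin{enumerate}
\item[(i)] for every $m$, the Kullback divergence of the law of $(Z_t-\widehat\vartheta_{t-1})_{t\le m}$ from $\mathcal N(0,\sigma^2)^{\otimes m}$ is at most $C_4\tau^2/\sigma^2$;
\item[(ii)] if $m\tau^2/\sigma^2\ge C_4$, then with probability at least $0.95$ the spread of $\widehat\vartheta_0,\dots,\widehat\vartheta_{m-1}$ is at least $\frac{\sigma^2}4\log(m\tau^2/\sigma^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, take $\sigma=1$. Let $\bar Z_t=\vartheta+\bar\xi_t$ be the running mean, and let $V_t$ be the posterior variance of $\vartheta$ after $t$ observations.

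(i) The sequences $(Z_t)$ and $(Z_t-\widehat\vartheta_{t-1})$ generate the same filtration. Given the past, $Z_{t+1}-\widehat\vartheta_t=U+\xi_{t+1}$, where $U=\vartheta-\widehat\vartheta_t$ is centred, has variance $V_t$, and satisfies $|U|\le1$. Let $U'$ be a conditionally independent copy of $U$. The conditional $\chi^2$ divergence from $\mathcal N(0,1)$ is
\[
\EE[e^{UU'}\mid Z_1,\dots,Z_t]-1\le V_t^2,
\]
because $e^a\le1+a+a^2$ for $|a|\le1$. Now $V_t\le\tau^2$ and $V_t\le\EE[\bar\xi_t^{\,2}\mid Z_1,\dots,Z_t]$, so $\EE V_t^2\le\min(\tau^4,3/t^2)$. By the chain rule, the Kullback divergence is at most $\sum_{t\ge0}\EE V_t^2\le C_4\tau^2$.

(ii) Let $t_0=\lceil\pi^2/\tau^2\rceil\le11/\tau^2$. By orthogonality and (F3),
\[
\EE(\widehat\vartheta_t-\bar Z_t)^2=\frac1t-\EE(\widehat\vartheta_t-\vartheta)^2\le\frac1t-\frac1{t+t_0}\le\frac{t_0}{t^2}.
\]
Hence $D=\sum_{t\ge t_0}(\widehat\vartheta_t-\bar Z_t)^2$ has mean at most $2$.

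Let $S$ be the spread of $(\bar\xi_t)_{t_0\le t<m}$, and let $H=\sum_{t_0\le t<m}1/t\ge\log(m\tau^2/11)$. This Gaussian vector has covariances $1/\max(t,t')$, and $S$ is the squared norm of its projection orthogonally to the constants. Therefore
\[
\EE S\ge H-2,\qquad\operatorname{Var}S\le2\sum_{t_0\le t,t'<m}\max(t,t')^{-2}\le4H.
\]
By the triangle inequality, the square root of the spread of $(\widehat\vartheta_t)_{t<m}$ is at least $\sqrt S-\sqrt D$. The Chebyshev and Markov inequalities give (ii) when $m\tau^2$ is large enough.
\end{proof}

\subsection{Proof of theorem~\ref{th:lower} for $s>1$}

\emph{Step 1: parameters.} Take $R=(\eps/A)^{1/(s-1)}$, where $\eps<\min(1,b/(12C_3))$ is a constant so small that the columns and the segment $\{0\}\times[-r,r]$ lie in the original unit cube. Our rules will put $m$ points in each column and the remaining points at the origin. We shall arrange that \eqref{eq:tau} holds, that each column has spread at least $v$ with probability at least $0.95$, and that
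\begin{equation}\label{eq:needs}
A^2u\le\eps^2Nv,\qquad A^2u\le\eps^2nr^2.
\end{equation}
By the Markov inequality, at least half of the columns then have spread at least $v$, with probability at least $0.9$. So, by lemma~\ref{lem:modulus}, the event
\[
\mathcal E=\{A\,\omega_n(x_0,u)<br/4\}
\]
will have probability at least $0.9$.

If $d=1$, take
\[
m=n,\qquad\tau=n^{-1/4},\qquad v=\frac{\sigma^2}{4b^2}\log(\sqrt n/\sigma^2).
\]
The assumption $1\le A^2u\le c_*\log n$ forces $n$ to be large when $c_*$ is small, and it bounds $R$ and $r$ from below by negative powers of $\log n$. So \eqref{eq:tau}, \eqref{eq:needs} and $m\tau^2\ge C_4\sigma^2$ hold for small $c_*$.

If $d\ge2$, let $\kappa$ and $v$ be positive constants, to be specified in steps~2 and~3. Take
\[
M=\big\lceil(C_5A^2u)^{1/(d-1)}\big\rceil,\qquad m=2\lfloor n/(4N)\rfloor,\qquad\tau=\kappa/\sqrt m,
\]
where $C_5=\max\big(1,M_0^{d-1},(\eps^2v)^{-1},(\eps\kappa)^{-2}\big)$. Then
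\[
C_5A^2u\le N\le2^{d-1}C_5A^2u\le2^{d-1}C_5c_*\Gamma_n(A).
\]
For small $c_*$ we have $N\le n/4$, and hence $n/(4N)\le m\le n/(2N)$. In particular, at least $n/2$ points are left for the origin. Condition \eqref{eq:tau} follows from
\[
4\kappa^2N^{(2s+d-1)/(d-1)}\le c_1^2\,nR^{2s}=c_1^2\,\eps^{2s/(s-1)}\,\Gamma_n(A)^{(2s+d-1)/(d-1)},
\]
which is true for small $c_*$. The first part of \eqref{eq:needs} holds by the choice of $C_5$. So does the second, since
\[
\frac{A^2u}n\le\frac1{C_5m}=\frac{\tau^2}{C_5\kappa^2}\le\eps^2r^2.
\]

\smallskip
\emph{Step 2: proof of \eqref{eq:lower2}.} If $d\ge2$, let $\kappa=\sigma\sqrt{C_4}$ and $v=\sigma^2(\log C_4)/(4b^2)$.

The rule visits the columns one after the other. Within a column, it places the $t$th point at height $-\widehat\vartheta_{t-1}/b$. It then computes $\widehat\vartheta_t$ by the formula of lemma~\ref{lem:RM}, from the numbers $Z_i=Y_i+\widehat\vartheta_{i-1}$, $i\le t$, of that column. This rule is not randomised, and does not depend on $f$.

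Let $\PP_0$ be the law of the data when $f=0$. Let $\PP_1$ be their law when $f=f_{1,\theta}$, with independent $\theta_j$ drawn from the density of lemma~\ref{lem:RM}. Under $\PP_1$, by \eqref{eq:column}, the responses in column $j$ are $Y_t=\theta_j-\widehat\vartheta_{t-1}+\xi_t$, so that $Z_t=\theta_j+\xi_t$. By lemma~\ref{lem:RM}(ii) and step~1, $\PP_1(\mathcal E)\ge0.9$.

Under $\PP_0$ all responses are pure noise. The remaining observations at the origin, which only occur when $d\ge2$, are pure noise under both laws. The design is the same function of the responses in both cases. So lemma~\ref{lem:RM}(i) bounds the Kullback divergence of $\PP_1$ from $\PP_0$ by $C_4N\tau^2/\sigma^2$. If $d=1$, then $N\tau^2=n^{-1/2}$. If $d\ge2$, then $N\tau^2\le4\kappa^2N^2/n\le4^d\kappa^2C_5^2c_*^2$, because $A^2u\le c_*\sqrt n$. By Pinsker's inequality, the total variation distance is at most $0.1$ for small $c_*$. Hence, for any estimator $T$,
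\[
\PP_0\big(\mathcal E\cap\{T\ge br/4\}\big)+\PP_1\big(\mathcal E\cap\{T<br/4\}\big)\ge0.8.
\]
Now $f(x_0)=0$ under $\PP_0$ and $f(x_0)\ge br/2$ under $\PP_1$. So each of these events implies $|T-f(x_0)|>A\omega_n(x_0,u)$ under the corresponding law. This proves \eqref{eq:lower2}. It also proves \eqref{eq:lower1} for $d=1$, since $\log n\le\sqrt n$.

\smallskip
\emph{Step 3: proof of \eqref{eq:lower1} for $d\ge2$.} Let $\kappa=\sigma/20$ and $v=\kappa^2/(4b^2)$. To each $\zeta=\pm1$ and $\theta\in\{-\tau,\tau\}^N$ we attach a rule $\cS_{\zeta,\theta}$. In column $j$, it first takes $m/2$ observations at height $0$. Let $p_\tau$ and $p_{-\tau}$ be their likelihoods under the means $\tau$ and $-\tau$, and let $q=\min(p_\tau,p_{-\tau})$. With probability $q/p_{\theta_j}$, the rule takes the other $m/2$ observations at height $-\zeta\theta_j/b$. Otherwise it takes them at height $0$.

Average $\PP_{f_{\zeta,\theta},\cS_{\zeta,\theta}}$ over uniformly distributed $\theta$. The columns are independent. By \eqref{eq:column}, $f_{\zeta,\theta}$ vanishes at height $-\zeta\theta_j/b$ in column $j$. Write $p'_a$ for the likelihood of the second half of a column under the mean $a$. The density of the data of one column is then
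\[
\begin{cases}
\frac12\,q\,p'_0&\text{if the second height is }\tau/b\text{ or }-\tau/b,\\[2pt]
\frac12(p_\tau-q)\,p'_\tau+\frac12(p_{-\tau}-q)\,p'_{-\tau}&\text{if it is }0.
\end{cases}
\]
The observations at the origin are pure noise. So the averaged law is exactly the same for $\zeta=1$ and $\zeta=-1$.

Under this law, the second height is non-zero with probability $\int q=2\Phi(-\kappa/(\sqrt2\sigma))\ge0.95$, where $\Phi$ is the normal distribution function. In that case the column has spread $m\tau^2/(4b^2)=v$. By step~1, $\mathcal E$ has probability at least $0.9$. So, for any estimator $T$, there is a sign $\zeta$ such that $\mathcal E\cap\{\zeta T\le0\}$ has probability at least $0.45$. On this event, $|T-f_{\zeta,\theta}(x_0)|\ge br/2>A\omega_n(x_0,u)$. The bound $0.45$ holds on average over $\theta$, hence for some $\theta$. This proves \eqref{eq:lower1}.\qed

\subsection{Proof of theorem~\ref{th:lower} for $s\le1$}

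It is enough to prove \eqref{eq:lower2}. The assumption $1\le A^2u\le c_*\log\log n$ forces $n$ to be large when $c_*$ is small. Put
\[
J=\lfloor\sqrt{\log n}\rfloor,\qquad t_j=\lceil\sqrt n\,\rceil J^j,\qquad\theta_j=\sigma\sqrt{(\log J)/t_j}\qquad(1\le j\le J).
\]
The blocks $[t_j,4t_j]$ are disjoint and contained in $[1,n]$. Fix a point $x_1\ne x_0$ of the unit cube, and a smooth compactly supported $\psi_0$ with $\psi_0(x_0)=1$ and $\psi_0(x_1)=0$. The functions $f_0=0$ and $f_j=\theta_j\psi_0$ belong to $\Sigma$. Let
\[
\Lambda_j(t)=\exp\Big(\sigma^{-2}\sum_{i\le t}(\theta_jY_i-\theta_j^2/2)\Big).
\]
The rule samples at $x_0$ up to the first time $t^*$ at which $t^*\in[t_j,4t_j]$ and $\Lambda_j(t^*)\ge J$ for some $j$. Afterwards it samples at $x_1$. Let $\mathcal E_j$ be the event that $t^*$ lies in the $j$th block. Write $\PP_j$ for the law under $f_j$, and put $q=\sum_j\PP_0(\mathcal E_j)$. On $\mathcal E_j$, the likelihood ratio of the whole sample is $d\PP_j/d\PP_0=\Lambda_j(t^*)\ge J$.

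We first show that $q>2/5$. Consider an uninterrupted sample at $x_0$ under $f_j$. Then
\[
\log\Lambda_j(t_j)\sim\mathcal N(\tfrac12\log J,\log J),\qquad\log\Lambda_j(4t_j)\sim\mathcal N(2\log J,4\log J),
\]
and $\theta_j\sqrt{\log n}\to0$. So, with probability $1-o(1)$ uniformly in $j$, the process $\Lambda_j$ starts the $j$th block below $J$, ends it above $J$, and never increases by a factor larger than $1.1$ in one step up to time $n$. Moreover, the rule switches before the $j$th block with $\PP_j$-probability at most $q+o(1)$. Indeed, for $j\ge2$ the Kullback divergence of $\PP_j$ from $\PP_0$ up to time $4t_{j-1}$ is at most $2(\log J)/J$. It follows that
\[
1-q-o(1)\le\PP_j\big(\mathcal E_j\cap\{\Lambda_j(t^*)\le1.1J\}\big)\le1.1\,J\,\PP_0(\mathcal E_j).
\]
Averaging over $j$ gives $1-q-o(1)\le1.1q$, so $q>2/5$ for large $n$.

On $\mathcal E_j$ there are at least $t_j$ observations at $x_0$. Hence, for small $c_*$,
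\[
A\,\omega_n(x_0,u)\le A\sigma\sqrt{u/t_j}<\theta_j/2.
\]
For any estimator $T$,
\[
q\le\sum_{j=1}^J\PP_0\big(\mathcal E_j\cap\{T\ge\theta_j/2\}\big)+\frac1J\sum_{j=1}^J\PP_j\big(\mathcal E_j\cap\{T<\theta_j/2\}\big).
\]
The first term is at most the error probability of $T$ under $f_0$. The second is at most its largest error probability under $f_1,\dots,f_J$. One of the two exceeds $1/5$.\qed

\appendix
\section{Standard facts}

\noindent\textbf{(F1) Taylor's formula.} Let $T_xg$ be the Taylor polynomial of degree $k$ of $g$ at $x$. For $|\beta|\le k$,
\[
|\partial^\beta(g-T_xg)(y)|\le C(s,d)\,[g]_s\,|y-x|^{s-|\beta|}.
\]
If $g\in\Sigma$, then $T_xg$ is bounded by $Q+C(s,d)L$ on the unit ball around $x$. So all derivatives of $g$ of order at most $k$ are bounded by a constant $Q'=Q'(s,d,L,Q)$.

\medskip
\noindent\textbf{(F2) Ville's inequality.} A non-negative supermartingale which starts at $1$ ever exceeds $a>0$ with probability at most $1/a$.

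\medskip
\noindent\textbf{(F3) The van Trees inequality} \cite{GL95}. The prior of lemma~\ref{lem:RM} has Fisher information $\pi^2/\tau^2$. Hence any estimator of $\vartheta$ based on $t$ observations $\mathcal N(\vartheta,\sigma^2)$ has Bayes quadratic risk at least $(t/\sigma^2+\pi^2/\tau^2)^{-1}$.

\medskip
\noindent\textbf{(F4) A discrete Remez inequality.} Let $d\ge2$, and divide a cube of $\R^{d-1}$ into $M^{d-1}$ equal cells, with $M\ge M_0(k,d)$. If a polynomial of degree at most $k$ is bounded by $\Delta$ in absolute value at a quarter of the cell centres, then it is bounded by $C(k,d)\Delta$ on the cube.

Indeed, let $p$ have supremum norm $1$ on the unit cube. By the Remez inequality \cite{BG73}, there is $c=c(k,d)>0$ such that $\{|p|\le2c\}$ has measure less than $1/4$. The gradient of $p$ is bounded in terms of $k$ and $d$. So, for large $M$, this set contains every cell at whose centre $|p|\le c$, and fewer than a quarter of the centres are of this kind.

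\end{document}
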